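# On the Stability of Coincidence for Maximally Monotone Operators at Small Bregman-Type Distance

Claude

*Autonomous unpublished manuscript*

**Abstract** Burachik and Martínez-Legaz showed that two maximally monotone operators coincide on an open set if their Bregman-type distance vanishes along its diagonal. We study the stability of this result. Suppose that both operators map the open unit ball of a Banach space into the dual unit ball, and that their distance, computed with the Fitzpatrick function, is at most $\varepsilon$ there. We ask how far apart their values can stay throughout the ball. In a fixed space of dimension $n$ the answer is $(2+o(1))\sqrt{\kappa\varepsilon}$ as $\varepsilon\to0$, where $\kappa\in[n,n^2]$ is given by a variational formula and equals $n$ in the Euclidean case. The lower bound is obtained by convex integration. For two subdifferentials the answer is at most $2\sqrt\varepsilon$ in every Banach space. For general pairs it tends to zero with $\varepsilon$ if the space is superreflexive, and otherwise it equals the trivial bound $2$ for every $\varepsilon>0$.

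## 1 Introduction

This paper is concerned with what a small Bregman-type distance says about two maximally monotone operators. In [2], Burachik and Martínez-Legaz associated a distance $\mathcal D_T^{\flat,h}(x,y)$ with operators $S,T:X\rightrightarrows X^*$ and a convex representation $h$ of $S$. Building on [3], they proved that, for maximally monotone $S$ and $T$, the condition $\mathcal D_T^{\flat,h}(x,x)=0$ on an open subset of both domains forces $S=T$ on that subset [2, Propositions 3.7 and 3.11].

A distance used as a penalty or a residual is small rather than zero, so one would like an approximate version of this theorem. The problem can be stated as follows. Let $S$ and $T$ be defined and bounded by one on the open unit ball $U$ of $X$, let $\mathcal F_S$ be the Fitzpatrick function of $S$, and assume that
$$\mathcal D_T^{\flat,\mathcal F_S}(x,x)\le\varepsilon\quad\text{for all }x\in U. \tag{1.1}$$
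Must $Sx$ and $Tx$ be close for at least one $x\in U$? We write $\omega_X(\varepsilon)$ for the supremum of $\inf_{x\in U}\operatorname{dist}(Sx,Tx)$ over all such pairs. A lower bound on $\omega_X$ requires operators that stay apart at every point. It therefore also limits every estimate that holds on average or on a dense set.

The closest earlier results compare the distance with the distance to the graph of $S$. For $S$ of type (NI), in particular on a reflexive space,
$$\mathcal F_S(x,v)-\langle x,v\rangle\ge c\inf_{(y,u)\in G(S)}\big(\|x-y\|^2+\|v-u\|_*^2\big). \tag{1.2}$$
The constant $c=1/4$, used in [2, Remark 3.12], is due to Voisei and Zălinescu [18]. After the work of Carlier [4], the optimal constant $1/2$ was obtained by Combettes and Mayrand [5] in reflexive spaces and by Yang [19] for type (NI). These estimates give errors of order $\sqrt\varepsilon$ independently of the dimension, but they move the base point from $x$ to $y$. To our knowledge, the problem with a common base point has not been treated in the literature.

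We show that the bound $2\sqrt\varepsilon$ holds at a common base point when both operators are subdifferentials. General operators behave differently. For every normed space $X$ of dimension $n$ we prove that
$$\lim_{\varepsilon\downarrow0}\frac{\omega_X(\varepsilon)}{\sqrt\varepsilon}=2\sqrt{\kappa(X)},\qquad n\le\kappa(X)\le n^2,$$
where $\kappa(X)$ is given by a variational formula. It equals $n$ for Euclidean spaces and is at least $n^2/2$ for $\ell_1^n$. Consequently, no infinite-dimensional space admits a bound of order $\sqrt\varepsilon$. We also prove a dichotomy: $\omega_X(\varepsilon)\to0$ if $X$ is superreflexive, and otherwise $\omega_X(\varepsilon)=2$ for every $\varepsilon>0$.

Section 2 fixes the notation and reduces the problem to point-to-point maps. Section 3 begins with a sharp inequality on the real line. Its three subsections treat subdifferentials, the finite-dimensional upper bound, and the matching construction. Section 4 contains the characterization of superreflexive spaces.

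## 2 Preliminaries

Let $(X,\|\cdot\|)$ be a nonzero real Banach space with dual $(X^*,\|\cdot\|_*)$. We write $U$ and $B$ for the open and closed unit balls of $X$, $B_*$ for the closed unit ball of $X^*$, and $N_C$ for the normal cone operator of a closed convex set $C$. The distance between two subsets of $X^*$ is the infimum of the distances between their points.

For a maximally monotone $S:X\rightrightarrows X^*$ with graph $G(S)$, the family $\mathcal H(S)$ consists of the convex, norm $\times$ weak$^*$ lower semicontinuous functions $h$ such that $h(x,v)\ge\langle x,v\rangle$, with equality exactly on $G(S)$. Its least element is the Fitzpatrick function
$$\mathcal F_S(x,v):=\langle x,v\rangle+\sup_{(y,u)\in G(S)}\langle y-x,v-u\rangle .$$
If $S=\partial f$, then $h_f(x,v):=f(x)+f^*(v)$ belongs to $\mathcal H(S)$.

**Definition 2.1** [2, Definition 3.1] For $h\in\mathcal H(S)$, and $x$ and $y$ in the domains of $S$ and $T$ respectively,
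$$\mathcal D_T^{\flat,h}(x,y):=\inf_{v\in Ty}\,[h(x,v)-\langle x,v\rangle].$$
Replacing the infimum by a supremum gives $\mathcal D_T^{\sharp,h}(x,y)$.

**Definition 2.2** Let $\mathcal M(X)$ be the set of maximally monotone $S$ such that $\emptyset\ne Sx\subset B_*$ for all $x\in U$. For $\varepsilon>0$, we call $S,T\in\mathcal M(X)$ an *$\varepsilon$-close pair* if (1.1) holds, and we set
$$\omega_X(\varepsilon):=\sup\Big\{\inf_{x\in U}\operatorname{dist}(Sx,Tx):(S,T)\text{ is an }\varepsilon\text{-close pair}\Big\}\le2 .$$

**Remark 2.3** Since $\mathcal D_T^{\flat,\mathcal F_S}$ is the smallest of the distances in Definition 2.1, our upper bounds apply to all of them. The pairs that give our lower bounds are point-to-point on $U$, so those bounds also apply to $\mathcal D_T^{\sharp,\mathcal F_S}$. Closeness of the values at all points cannot be expected even on $\mathbb R$: the subdifferentials of $|x|$ and $|x-\varepsilon/2|$ are $\varepsilon$-close and differ by $2$ on $]0,\varepsilon/2[$.

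We will use the following classical results.

**Fact 2.4**

(i) If $C\subset X$ is nonempty, closed and convex and $s:C\to X^*$ is continuous and monotone, then $s+N_C$ is maximally monotone [15, Theorem 3].

(ii) If $\dim X<\infty$, a maximally monotone operator is single-valued and continuous at almost every interior point of its domain [16, Chapter 12]. Hence its selections are Lebesgue measurable there.

(iii) If $\dim X=n$, John's theorem [12] allows us to identify $X$ and $X^*$ with $\mathbb R^n$, with Euclidean norm $|\cdot|$, so that
$$|x|\le\|x\|\le\sqrt n\,|x|,\qquad \|v\|_*\le|v|\le\sqrt n\,\|v\|_*,$$
and $|x|^2=\sum_ic_i\langle x,u_i\rangle^2$ for finitely many $c_i>0$ and $u_i$ with $\|u_i\|_*=1$ and $\sum_ic_i=n$.

The next lemma expresses (1.1) through the inequality
$$\langle y-x,t(x)-s(y)\rangle\le\varepsilon. \tag{2.1}$$

**Lemma 2.5**

(a) *If $(S,T)$ is an $\varepsilon$-close pair, then $S$ and $T$ have selections $s,t:U\to B_*$ satisfying (2.1) for all $x,y\in U$.*

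(b) *If $s,t:B\to B_*$ are continuous, monotone and satisfy (2.1) for all $x,y\in B$, then $(s+N_B,t+N_B)$ is an $\varepsilon$-close pair.*

*Proof* (a) For $x\in U$ the set $Tx$ is weak$^*$ compact, so the infimum in Definition 2.1 is attained at some $t(x)$. Any selection $s$ of $S$ then satisfies (2.1).

(b) Use Fact 2.4(i) and the inequality $\langle y-x,u\rangle\ge0$ for $x\in U$ and $u\in N_B(y)$. $\square$

## 3 Sharp Stability Estimates

The upper bounds of this section rest on an inequality on the real line. Its proof interpolates between two monotone functions by a formula of Hopf–Lax type.

**Lemma 3.1** *Let $I$ be an open interval, and let $s,t:I\to\mathbb R$ be bounded nondecreasing functions with $(b-a)(t(a)-s(b))\le\varepsilon$ for all $a,b\in I$. Then there is a nondecreasing function $u$ with $\min\{s,t\}\le u\le\max\{s,t\}$ and*
$$(t-s)^2\le4\varepsilon u'\quad\text{almost everywhere.} \tag{3.1}$$
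*Consequently, for all $\chi\in C_c^\infty(I)$ and $\gamma\in\,]0,1[$,*
$$\frac{1-\gamma}{4\varepsilon}\int\chi^2(t-s)^2\le-\int(\chi^2)'s+\frac{4\varepsilon}{\gamma}\int(\chi')^2. \tag{3.2}$$

*Proof* For $\theta>0$ and $a\in I$ define, with $b$ ranging over $I$,
$$\overline s_\theta(a):=\inf_{b>a}\Big\{s(b)+\frac{\theta^2\varepsilon}{b-a}\Big\},\qquad \underline s_\theta(a):=\sup_{b<a}\Big\{s(b)-\frac{\theta^2\varepsilon}{a-b}\Big\}.$$
Both functions are nondecreasing in $a$. Moreover $\underline s_\theta\le s\le\overline s_\theta$, and the hypothesis gives $\underline s_1\le t\le\overline s_1$. Put
$$u_\theta:=\max\{\underline s_\theta,\min\{t,\overline s_\theta\}\},\qquad u:=\int_0^1u_\theta\,d\theta .$$
These functions are nondecreasing and lie between $s$ and $t$.

Fix a point $a$ at which $s$ is continuous and $u$ is differentiable, and suppose that $t(a)>s(a)$. The function $g(\theta):=u_\theta(a)=\min\{t(a),\overline s_\theta(a)\}$ tends to $s(a)$ as $\theta\downarrow0$ and equals $t(a)$ for $\theta\ge1$. For $\lambda,r>0$ and $b>a+r$, the Cauchy–Schwarz inequality gives
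$$\frac{(\theta+\lambda r)^2}{b-a}\le\frac{\theta^2}{b-a-r}+\lambda^2r .$$
Hence $\overline s_\theta(a+r)\ge\overline s_{\theta+\lambda r}(a)-\varepsilon\lambda^2r$, and so $u_\theta(a+r)\ge g(\theta+\lambda r)-\varepsilon\lambda^2r$. Integration in $\theta$ yields
$$u(a+r)-u(a)\ge\int_1^{1+\lambda r}g-\int_0^{\lambda r}g-\varepsilon\lambda^2r .$$
Thus $u'(a)\ge\lambda(t(a)-s(a))-\varepsilon\lambda^2$, and maximizing over $\lambda$ proves (3.1) at $a$. The case $t(a)<s(a)$ follows on replacing $s,t$ by $-s(-\cdot),-t(-\cdot)$, which replaces $u$ by $-u(-\cdot)$.

Since $u$ is nondecreasing and $|u-s|\le|t-s|$, we obtain
$$\frac1{4\varepsilon}\int\chi^2(t-s)^2\le-\int(\chi^2)'u\le-\int(\chi^2)'s+2\int|\chi\chi'|\,|t-s| .$$
Now (3.2) follows from $2|\chi\chi'||t-s|\le\frac{\gamma}{4\varepsilon}\chi^2(t-s)^2+\frac{4\varepsilon}\gamma(\chi')^2$. $\square$

If $s,t$ are the selections of Lemma 2.5(a), then Lemma 3.1 applies on every line meeting $U$ to the functions
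$$a\mapsto\langle\xi,s(z+a\xi)\rangle,\qquad a\mapsto\langle\xi,t(z+a\xi)\rangle. \tag{3.3}$$

### 3.1 The Subdifferential Case

When both operators have potentials, the geometry of the space plays no role.

**Proposition 3.2** *Let $f,g$ be proper lower semicontinuous convex functions on a Banach space $X$. If $(\partial f,\partial g)$ is an $\varepsilon$-close pair, then*
$$\inf_{x\in U}\operatorname{dist}(\partial f(x),\partial g(x))\le2\sqrt\varepsilon .$$

*Proof* Both functions are 1-Lipschitz on $U$. For $\|\xi\|=1$, the functions (3.3) take values in $[-1,1]$ and are almost everywhere the derivatives of $f$ and $g$ along the line. By (3.1), their squared difference has integral at most $8\varepsilon$. Segments in $U$ have length less than $2$, so by the Cauchy–Schwarz inequality the oscillation of $\phi:=g-f$ on $U$ is at most $4\sqrt\varepsilon$.

We use only this bound from now on, so we may interchange $f$ and $g$ and assume that $\phi(0)\le\inf_U\phi+2\sqrt\varepsilon$. Let $0<\rho<\rho'<1$ and $\delta:=2\sqrt\varepsilon/\rho$. Ekeland's principle [6] provides $x\in\rho B$ minimizing $\phi+\delta\|\cdot-x\|$ on $\rho'B$. For $v\in\partial f(x)$ and $y\in\rho'B$,
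$$g(y)-\langle y-x,v\rangle+\delta\|y-x\|\ge\phi(y)+f(x)+\delta\|y-x\|\ge g(x).$$
The sum rule gives $v\in\partial g(x)+\delta B_*$. Let $\rho\uparrow1$. $\square$

The constant $2$ is optimal in every space, as the next example shows.

**Example 3.3** Let $\|u\|_*=1$, $\varepsilon<1$ and $\beta:=1-\sqrt\varepsilon$. The maps
$$s(x):=(\beta\langle x,u\rangle-\sqrt{\beta\varepsilon})u,\qquad t(x):=(\beta\langle x,u\rangle+\sqrt{\beta\varepsilon})u$$
are gradients of convex functions and belong to $\mathcal M(X)$. With $a:=\langle y-x,u\rangle$, the left side of (2.1) equals $2\sqrt{\beta\varepsilon}\,a-\beta a^2\le\varepsilon$. The values are everywhere $2\sqrt{\beta\varepsilon}$ apart.

### 3.2 The Finite-Dimensional Case

From here through Theorem 3.11, $\dim X=n$ and we use the identification in Fact 2.4(iii). "Smooth" means of class $C^\infty$ on $X$. For $v,w\in X^*$, we write $vw$ for the quadratic form $\xi\mapsto\langle\xi,v\rangle\langle\xi,w\rangle$, and $v^2:=vv$. We put $E(\xi):=|\xi|^2$, so that $vw\le|v||w|E$. For a smooth $F:X\to X^*$, let $Q_F(x)$ be the form $\xi\mapsto\langle\xi,F'(x)\xi\rangle$.

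**Definition 3.4** For a quadratic form $Q\ge0$ on $X$, set
$$\operatorname{tr}_XQ:=\sup\Big\{\sum_i\|v_i\|_*^2:\sum_iv_i^2\le Q\Big\},$$
the sums being finite. A smooth map $F$ is *admissible* if $F(B)\subset B_*$ and $Q_F\ge0$ on $B$. We define
$$\kappa(X):=\sup_{F\text{ admissible}}\ \inf_{x\in B}\operatorname{tr}_XQ_F(x).$$

In a Euclidean space, $\operatorname{tr}_X$ is the usual trace. We first estimate the size of $\kappa(X)$.

**Proposition 3.5** *Let $d\le\sqrt n$ be the Banach–Mazur distance from $X$ to $\ell_2^n$. Then $n\le\kappa(X)\le nd^2$. In particular, $\kappa(\ell_2^n)=n$.*

*Proof* By Fact 2.4(iii), the identity is admissible and $\operatorname{tr}_XE\ge n$.

For the upper bound, use instead a Euclidean structure with $|x|\le\|x\|\le d|x|$. Then $\|v\|_*\le|v|\le d\|v\|_*$, so $\operatorname{tr}_XQ_F\le\operatorname{div}F$ on $B$ for every admissible $F$. The outer Euclidean unit normal $\nu$ at almost every boundary point $x$ of $B$ satisfies $\|\nu\|\le d^2\|\nu\|_*=d^2\langle x,\nu\rangle$. By the divergence theorem,
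$$\int_B\operatorname{div}F=\int_{\partial B}\langle\nu,F\rangle\le\int_{\partial B}\|\nu\|\le d^2\int_{\partial B}\langle x,\nu\rangle=nd^2\operatorname{vol}B .\qquad\square$$

**Example 3.6** For $1\le p\le2$ we have
$$\tfrac12n^{2/p}\le\kappa(\ell_p^n)\le n^{2/p}.$$
The upper bound follows from $d\le n^{1/p-1/2}$. For the lower bound, fix $\gamma\in\,]0,1[$. Since $\int_0^2(1-a/2)\,da=1$, there is a smooth nondecreasing $\sigma:\mathbb R\to[-1,1]$ with $\sigma'(a)\ge(1-\gamma)(1-|a|/2)$. The map $F(x):=\big(n^{1/p-1}\sigma(n^{1/p}x_i)\big)_{i}$ is admissible. On $B$ we have $n^{1/p}\sum_i|x_i|\le n$, and therefore
$$\operatorname{tr}_XQ_F(x)\ge n^{2/p-1}\sum_i\sigma'(n^{1/p}x_i)\ge\tfrac12(1-\gamma)n^{2/p}.$$

Mollifying an $\varepsilon$-close pair produces an admissible map, and this gives the upper estimate.

**Proposition 3.7** *We have $\limsup_{\varepsilon\downarrow0}\omega_X(\varepsilon)^2/(4\varepsilon)\le\kappa(X)$.*

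*Proof* Fix $\gamma\in\,]0,1[$ and $\psi\in C_c^\infty(\gamma U)$ with $\int\psi^2=1$. Define the linear map $L:X\to X^*$ by $L\xi:=\frac4\gamma\int\langle\xi,\nabla\psi\rangle\nabla\psi$.

Consider an $\varepsilon$-close pair whose values are at least $\delta$ apart on $U$. Take $s,t$ from Lemma 2.5(a) and extend them by zero. They are measurable by Fact 2.4(ii). Put $w:=t-s$ and $G:=\psi^2*s+\varepsilon L$.

Let $x\in(1-\gamma)B$ and $\xi\neq0$. Apply (3.2) to the functions (3.3), with $\chi(a):=\psi(x-z-a\xi)$, and integrate over the lines parallel to $\xi$. Since $\xi$ is arbitrary, we obtain the inequality of quadratic forms
$$\frac{1-\gamma}{4\varepsilon}\int\psi(x-y)^2\,w(y)^2\,dy\le Q_G(x).$$
The integral is an average in a finite-dimensional space, so it is a finite convex combination of forms $w(y)^2$ with $y\in U$. Hence $\operatorname{tr}_XQ_G(x)\ge(1-\gamma)\delta^2/(4\varepsilon)$. The map $x\mapsto G((1-\gamma)x)/(1+\varepsilon\|L\|)$ is admissible, so
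$$\frac{\delta^2}{4\varepsilon}\le\frac{1+\varepsilon\|L\|}{(1-\gamma)^2}\,\kappa(X).$$
Take the supremum over pairs, let $\varepsilon\downarrow0$, and then let $\gamma\downarrow0$. $\square$

### 3.3 Construction of Extremal Pairs

To match Proposition 3.7, we perturb an admissible map until almost all of its trace is carried by a single direction, which varies continuously with the point. The second operator will be a small shift of the first in that direction. Superposing oscillations of widely separated frequencies is the method of convex integration of Nash [14] and Gromov [10]. We prove the version we need, in which the inequality holds at every point.

**Lemma 3.8** *Let $A:B\to X^*$, $\mu:B\to\,]-1,1[$ and $Y:B\times[-1,1]\to X^*$ be continuous, with*
$$(1+\mu(x))Y(x,1)+(1-\mu(x))Y(x,-1)=0\quad\text{for all }x\in B. \tag{3.4}$$
*For every $\eta>0$ there are a continuous $b:B\to[-1,1]$ and a smooth $P:X\to X^*$ such that, on $B$,*
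$$\|P(x)\|_*\le\eta,\qquad A(x)Y(x,b(x))\le Q_P(x)+\eta E .$$

*Proof* Let $C:=\max|Y|$, and choose $\rho>0$ with $2^{n+1}C\rho\sqrt n\le\eta/4$. To each $k\in\rho\mathbb Z^n$ associate the function
$$x\mapsto\prod_{i=1}^n\big(1-|(A(x)-k)_i|/\rho\big)_+ .$$
Let $\chi_1,\dots,\chi_r$ be those that do not vanish identically on $B$, and let $k_1,\dots,k_r$ be the corresponding lattice points. At each $x$ these functions sum to one, and at most $2^n$ of them are nonzero. If $\chi_j(x)\ne0$, then $|A(x)-k_j|\le\rho\sqrt n$.

Let $\mathbb P$ be the uniform probability on the torus $(\mathbb R/2\pi\mathbb Z)^r$, and put
$$Z(x,\theta):=\sum_j\chi_j(x)\cos\theta_j .$$
At each $x$, some $\chi_j(x)$ is at least $2^{-n}$. Conditioning on the other angles shows that
$$\sup_{x\in B,\ z\in\mathbb R}\mathbb P\big(|Z(x,\cdot)-z|\le a\big)\to0\quad\text{as }a\downarrow0. \tag{3.5}$$
Thus $\mathbb P(Z(x,\cdot)>z)$ is jointly continuous in $(x,z)$. It decreases strictly from $1$ to $0$ on $[-1,1]$, because $Z(x,\cdot)$ is continuous with range $[-1,1]$. Hence there is a continuous function $z(x)$ with $\mathbb P(Z(x,\cdot)>z(x))=(1+\mu(x))/2$. For $\Lambda>0$ define
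$$\beta(x,\theta):=\tanh\big(\Lambda(Z(x,\theta)-z(x))\big),\qquad\Phi(x,\theta):=Y(x,\beta(x,\theta)).$$

Let $M_j$ denote averaging over $\theta_{j+1},\dots,\theta_r$. By (3.4) and (3.5), $M_0\Phi\to0$ uniformly on $B$ as $\Lambda\to\infty$. Fix $\Lambda$ with $|A||M_0\Phi|\le\eta/4$, and write
$$\Phi=M_0\Phi+\sum_{j=1}^r\Phi_j,\qquad\Phi_j:=M_j\Phi-M_{j-1}\Phi .$$
We have $|\Phi_j|\le2C$. If $\chi_j(x)=0$, then $\Phi(x,\cdot)$ does not depend on $\theta_j$, so $\Phi_j(x,\cdot)=0$. It follows that
$$A\Phi-\sum_jk_j\Phi_j=A\,M_0\Phi+\sum_j(A-k_j)\Phi_j\le\tfrac\eta2E .$$
Approximate $\Phi$ uniformly by a smooth function $\widetilde\Phi$, periodic in $\theta$, so closely that $\widetilde\Phi_j:=M_j\widetilde\Phi-M_{j-1}\widetilde\Phi$ satisfy
$$A\Phi\le\sum_jk_j\widetilde\Phi_j+\tfrac{3\eta}4E. \tag{3.6}$$

The function $\widetilde\Phi_j$ depends only on $x,\theta_1,\dots,\theta_j$ and has mean zero in $\theta_j$. Its primitive $\Psi_j$ in $\theta_j$, vanishing at $\theta_j=0$, is therefore smooth and periodic and depends on the same variables. For $\lambda>1$ set
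$$\theta^\lambda(x):=\big(\lambda^j\langle x,k_j\rangle\big)_{j=1}^r,\qquad P(x):=\sum_j\lambda^{-j}\Psi_j(x,\theta^\lambda(x)),\qquad b(x):=\beta(x,\theta^\lambda(x)).$$
Uniformly on $B$ we have $P=O(1/\lambda)$ and, by the chain rule,
$$Q_P(x)=\sum_jk_j\widetilde\Phi_j(x,\theta^\lambda(x))+O(1/\lambda).$$
For large $\lambda$, the conclusion follows from (3.6). $\square$

The next lemma merges two fields of unit vectors into one and adds their weights. We keep the fields in an open half-space $H:=\{v\in X^*:\langle x_0,v\rangle>0\}$, which prevents cancellation.

**Lemma 3.9** *Let $V_1,V_2:B\to H$ and $c_1,c_2:B\to\,]0,+\infty[$ be continuous, with $\|V_1\|_*=\|V_2\|_*=1$. For every $\eta>0$ there are a continuous $V:B\to H$ with $\|V\|_*=1$ and a smooth $P$ such that, on $B$,*
$$\|P\|_*\le\eta,\qquad(c_1+c_2)V^2\le c_1V_1^2+c_2V_2^2+Q_P+\eta E .$$

*Proof* Put $c:=c_1+c_2$, $\mu:=(c_1-c_2)/c$, $A:=(V_1+V_2)/2$ and $R:=(V_1-V_2)/2$. Then
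$$c_1V_1^2+c_2V_2^2=c\,(A^2+2\mu AR+R^2).$$
Choose $\sigma\in\,]0,1[$ with $2\sigma n\max c\le\eta/2$. Since $A$ takes values in $H$, it does not vanish, and we can choose $M$ with $M\sigma\min\|A\|_*\ge2$. For $b\in[-1,1]$ let
$$\alpha(b):=1+M(1-b^2),\qquad W(x,b):=\alpha(b)A+bR=\frac{\alpha(b)+b}2V_1+\frac{\alpha(b)-b}2V_2 .$$
The last two coefficients are nonnegative and have positive sum, so $W\in H$. The triangle inequality gives both $\|W\|_*\ge|b|$ and $\|W\|_*\ge\alpha(b)\|A\|_*-1$. Using the first bound when $|b|\ge1-\sigma$ and the second otherwise, we get $\|W\|_*\ge1-\sigma$.

Since $b^2\le1$,
$$cW^2\le c_1V_1^2+c_2V_2^2+AY,\qquad Y(x,b):=c\big[(\alpha(b)^2-1)A+2(\alpha(b)b-\mu)R\big].$$
Here $Y(x,\pm1)=2c(\pm1-\mu)R$, so (3.4) holds. Take $b$ and $P$ from Lemma 3.8, applied with $\eta/2$, and let $V(x):=W(x,b(x))/\|W(x,b(x))\|_*$. Then
$$V^2-W^2=(1-\|W\|_*^2)V^2\le2\sigma nE,$$
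and the conclusion follows from the choice of $\sigma$. $\square$

We can now construct the operators.

**Proposition 3.10** *Let $0<K<\kappa(X)$. There are smooth maps $s,W:X\to X^*$, with $\|W\|_*^2\ge K$ on $B$, such that for all sufficiently small $\varepsilon>0$ the maps $s$ and $t:=s+2\sqrt\varepsilon\,W$ are monotone on $B$, send $B$ into $B_*$, and satisfy (2.1) on $B$.*

*Proof* Choose $K_1>K$ and an admissible $F$ with $\operatorname{tr}_XQ_F>K_1$ on $B$. Fix $\eta\in\,]0,1[$ with $K_1(1-\eta)^2\ge K(1+7\eta)$.

For each $z\in B$ there are finitely many nonzero $v_i$ with $\sum_i\|v_i\|_*^2>K_1$ and $\sum_iv_i^2\le Q_F(z)$. For $x$ near $z$ we then have $\sum_iv_i^2\le Q_F(x)+\eta E$. Combine these inequalities by a finite partition of unity, normalize the vectors, and add a small constant to each coefficient. This gives constant vectors $u_1,\dots,u_m$ with $\|u_i\|_*=1$ and continuous functions $c_i>0$ such that
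$$\sum_ic_i\ge K_1,\qquad\sum_ic_iu_i^2\le Q_F+2\eta E\quad\text{on }B .$$
Choose $x_0$ with $\langle x_0,u_i\rangle\ne0$ for all $i$. After changing signs, all the $u_i$ lie in $H$.

Apply Lemma 3.9 $m-1$ times, with tolerance $\eta/m$, to merge $u_1,\dots,u_m$ successively. Then approximate the resulting continuous field uniformly by a smooth one. We obtain smooth $V$ and $P$ such that, on $B$,
$$\|V\|_*\ge1-\eta,\qquad\|P\|_*\le\eta,\qquad K_1V^2\le Q_{F+P}+4\eta E .$$
Set
$$s(x):=\frac{F(x)+P(x)+5\eta x}{1+7\eta},\qquad W:=\sqrt{\frac{K_1}{1+7\eta}}\;V,\qquad\eta':=\frac\eta{1+7\eta}.$$
On $B$ we have $\|W\|_*^2\ge K$, $\|s\|_*\le1-\eta'$ and
$$Q_s\ge W^2+\eta'E. \tag{3.7}$$
The maps $s$ and $W$ do not depend on $\varepsilon$. Hence, for small $\varepsilon$, both $s$ and $t$ are monotone on $B$ and send $B$ into $B_*$.

It remains to check (2.1). By (3.7) and uniform continuity, there is $r>0$ such that $Q_s(x')\ge W(x)^2$ whenever $x,x'\in B$ and $|x'-x|\le r$. For $x,y\in B$ and $\xi:=y-x$,
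$$\langle\xi,t(x)-s(y)\rangle=2\sqrt\varepsilon\,\langle\xi,W(x)\rangle-\int_0^1Q_s(x+a\xi)(\xi)\,da .$$
If $|\xi|\le r$, this is at most $2\sqrt\varepsilon\langle\xi,W(x)\rangle-\langle\xi,W(x)\rangle^2\le\varepsilon$. If $|\xi|>r$, it is at most $|\xi|\,(2\sqrt\varepsilon\max_B|W|-\eta'r)$, which is negative for small $\varepsilon$. $\square$

The two estimates together give the main result of this section.

**Theorem 3.11** *For every normed space $X$ of finite dimension $n\ge1$,*
$$\lim_{\varepsilon\downarrow0}\frac{\omega_X(\varepsilon)}{\sqrt\varepsilon}=2\sqrt{\kappa(X)}\in[2\sqrt n,\,2n].$$
*The limit equals $2\sqrt n$ if $X$ is Euclidean. For $X=\ell_p^n$ with $1\le p\le2$, it lies between $\sqrt2\,n^{1/p}$ and $2n^{1/p}$.*

*Proof* For each $K\in\,]0,\kappa(X)[$, Proposition 3.10 and Lemma 2.5(b) give $\omega_X(\varepsilon)\ge2\sqrt{K\varepsilon}$ for all small $\varepsilon$. Combine this with Propositions 3.5 and 3.7 and Example 3.6. $\square$

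**Corollary 3.12** *If $X$ is an infinite-dimensional Banach space, then $\omega_X(\varepsilon)/\sqrt\varepsilon\to+\infty$ as $\varepsilon\downarrow0$.*

*Proof* Let $\pi$ be the quotient map of $X$ by a closed subspace of codimension $n$. Apply Proposition 3.10 in the quotient, with $K=n/2$. Since $\|\pi\|\le1$ and $\pi^*$ is an isometry, the maps $\pi^*s\pi$ and $\pi^*t\pi$ satisfy the hypotheses of Lemma 2.5(b) and are at least $\sqrt{2n\varepsilon}$ apart on $B$. This holds for each $n$ once $\varepsilon$ is small enough. $\square$

**Remark 3.13** The range of $\varepsilon$ in Proposition 3.10 depends on $X$ and $K$. We do not claim that the convergence in Theorem 3.11 is uniform in the dimension.

## 4 A Characterization of Superreflexive Spaces

We now determine the Banach spaces in which $\omega_X(\varepsilon)$ tends to zero at all. The following results are classical; see [1, Part 4].

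**Fact 4.1** A Banach space $X$ is superreflexive if and only if $X^*$ is.

(i) If $X$ is superreflexive, then it is reflexive and $X^*$ has an equivalent uniformly convex norm [7].

(ii) If $X$ is not superreflexive, then for every $m$ and every $\gamma>0$ there are $v_1,\dots,v_m\in B_*$ such that [11, 17]
$$\Big\|\sum_{i\le k}v_i-\sum_{i>k}v_i\Big\|_*>m-\gamma\quad\text{for }k=1,\dots,m.$$

In the next construction the first operator is a smooth gradient, and the distance is small even for the classical representation $h_f$. The second operator is defined by a logit equilibrium, in the sense of [13], for a finite section of Gossez's skew operator [9].

**Proposition 4.2** *Suppose that $X$ is not superreflexive, and let $\varepsilon>0$ and $0<\gamma<1/4$. There are a $C^\infty$ convex function $f:X\to\mathbb R$ and a Lipschitz monotone map $T:X\to X^*$ such that $\nabla f$ and $T$ take values in $B_*$ and*
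$$\mathcal D_T^{\flat,h_f}(x,x)\le\varepsilon\quad\text{for all }x\in X,\qquad\|\nabla f(x)-Tx\|_*\ge2-12\gamma\quad\text{for all }x\in B .$$

*Proof* Choose $\Lambda>0$ with $e^{-2\Lambda\gamma}\le\gamma^2$, put $\tau:=\varepsilon/(2\Lambda)$, and fix an integer $m\ge e^{2\Lambda+2/\tau}/\gamma$. Take $v_1,\dots,v_m$ from Fact 4.1(ii), and define
$$f(x):=\tau\log\sum_ie^{\langle x,v_i\rangle/\tau},\qquad p_i(x):=e^{(\langle x,v_i\rangle-f(x))/\tau}.$$
Then $p(x)$ is a probability vector and $\nabla f(x)=\sum_ip_i(x)v_i$.

Let $\Gamma$ be the skew matrix given by $(\Gamma q)_i:=\sum_{j<i}q_j-\sum_{j>i}q_j$. By Brouwer's theorem, for each $x$ there is a probability vector $q$ such that
$$q_i=C^{-1}p_i(x)\,e^{\Lambda(\Gamma q)_i},\qquad C:=\sum_jp_j(x)\,e^{\Lambda(\Gamma q)_j}. \tag{4.1}$$
Since $|(\Gamma q)_i|\le1$, we have $0<q_i\le e^{2\Lambda}p_i(x)$.

Let $q$ and $q'$ solve (4.1) at $x$ and $x'$. Take logarithms, subtract, multiply by $q_i-q_i'$ and sum over $i$. The normalizing constants and the skew term cancel, leaving
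$$\Big\langle x-x',\sum_i(q_i-q_i')v_i\Big\rangle=\tau\sum_i(q_i-q_i')(\log q_i-\log q_i')\ge\tau\sum_i(q_i-q_i')^2 .$$
Hence $q=q(x)$ is unique and Lipschitz in $x$, and $Tx:=\sum_iq_i(x)v_i$ is monotone.

For all $x,y\in X$, with $q=q(x)$, Jensen's inequality gives $\sum_iq_i\log(p_i(y)/q_i)\le0$. Therefore
$$f(x)-f(y)+\langle y-x,Tx\rangle=\tau\sum_iq_i\log\frac{p_i(y)}{p_i(x)}\le\tau\sum_iq_i\log\frac{q_i}{p_i(x)}\le2\tau\Lambda=\varepsilon .$$
The supremum of the left side over $y$ is $\mathcal D_T^{\flat,h_f}(x,x)$, which proves the first estimate.

Now fix $x\in B$. Then $p_i\le e^{2/\tau}/m$, and so $q_i\le\gamma$. Writing $\Sigma_i:=q_1+\dots+q_i$ and $\Sigma_0:=0$, we can choose $l$ and $k$ with
$$\gamma\le\Sigma_l<2\gamma,\qquad3\gamma\le\Sigma_k<4\gamma .$$
The quantity $(\Gamma q)_i=\Sigma_{i-1}+\Sigma_i-1$ is at most $4\gamma-1$ for $i\le l$ and at least $6\gamma-1$ for $i>k$. By (4.1),
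$$1\ge\sum_{i\le l}p_i\ge C\gamma e^{-\Lambda(4\gamma-1)},\qquad\text{and hence}\qquad\sum_{i>k}p_i\le Ce^{-\Lambda(6\gamma-1)}\le\frac{e^{-2\Lambda\gamma}}\gamma\le\gamma .$$
Thus $p$ has mass at least $1-\gamma$ on $\{i\le k\}$, while $q$ has mass at least $1-4\gamma$ on $\{i>k\}$.

By Fact 4.1(ii), there is $z\in B$ with $\sum_{i\le k}\langle z,v_i\rangle-\sum_{i>k}\langle z,v_i\rangle>m-\gamma$. Each of the $m$ signed terms is at most $1$, so each exceeds $1-\gamma$. It follows that
$$\langle z,\nabla f(x)\rangle\ge(1-\gamma)^2-\gamma\ge1-3\gamma,\qquad-\langle z,Tx\rangle\ge(1-\gamma)(1-4\gamma)-4\gamma\ge1-9\gamma .$$
Adding these inequalities proves the second estimate. $\square$

For the converse we use the geometry of a renorming of the dual, as in the generic continuity theorems for monotone operators (see [8]).

**Theorem 4.3** *Let $X$ be a nonzero Banach space. If $X$ is superreflexive, then $\omega_X(\varepsilon)\to0$ as $\varepsilon\downarrow0$. Otherwise, $\omega_X(\varepsilon)=2$ for every $\varepsilon>0$.*

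*Proof* The second assertion follows from Proposition 4.2. Indeed, $\nabla f$ and $T$ are maximally monotone by Fact 2.4(i), we have $\mathcal F_{\nabla f}\le h_f$, and $\gamma$ can be taken arbitrarily small.

Suppose that $X$ is superreflexive. Let $\phi$ be the square of an equivalent uniformly convex norm on $X^*$, scaled so that $\phi(v)\le1$ and $\partial\phi(v)\subset B$ for all $v\in B_*$. The function $\phi$ is uniformly convex on bounded sets. So, given $\delta>0$, there is $c>0$ such that
$$\phi(v')\ge\phi(v)+\langle z,v'-v\rangle+c \tag{4.2}$$
whenever $v,v'\in B_*$, $\|v'-v\|_*\ge\delta$ and $z\in\partial\phi(v)$. Fix an integer $m\ge2/c$.

Consider an $\varepsilon$-close pair whose values are at least $2\delta$ apart on $U$, with selections $s,t$ from Lemma 2.5(a). Start from $x_0:=0$ and $v_0:=s(0)$. For $0\le k<m$, choose $z_k\in\partial\phi(v_k)$ and put $x_{k+1}:=x_k+z_k/(2m)\in U$. At least one of $s(x_{k+1})$ and $t(x_{k+1})$ is at distance at least $\delta$ from $v_k$; call it $v_{k+1}$.

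Monotonicity and (2.1) give $\langle x_{k+1}-x_k,v_{k+1}-v_k\rangle\ge-\varepsilon$. By (4.2),
$$\phi(v_{k+1})\ge\phi(v_k)+c-2m\varepsilon .$$
Summing over $k$, we obtain $1\ge mc-2m^2\varepsilon\ge2-2m^2\varepsilon$. Hence no such pair exists when $\varepsilon<1/(2m^2)$, and for these $\varepsilon$ we have $\omega_X(\varepsilon)\le2\delta$. $\square$
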